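\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\Nb}{\mathcal N}

\title{Security against $t$ Byzantine Agents at Constant Amortized Cost per Link in Every $(2t+1)$-Connected Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers a synchronous network of $N$ agents, with known topology and private links, in which a fixed unknown set of $t$ agents colludes and may deviate arbitrarily. Secure communication between all non-neighbors is known to require vertex connectivity $2t+1$. We prove that under this condition, any stream of messages whose routes visit each agent at most $L$ times per step can be delivered secretly and correctly with $O(t^4L)$ symbols per link and step, plus a one-time cost polynomial in $N$ and $L$. This rate does not depend on the size, diameter or degrees of the network. Symbols lie in a field of size $q>NL$, and security is information-theoretic, with error $O(t^3L/q)$ per step. As a consequence, if $N\ge 3t+1$, consensus and other local dynamics given by arithmetic circuits can be run with hidden states, at an amortized number of symbols per link that depends only on the maximum degree and the circuit size.
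\end{abstract}

\section{Introduction}

Consensus \cite{degroot,olfati}, formation control, distributed optimization and opinion dynamics all rest on one model, in which agents repeatedly combine their states with those of their neighbors. Such iterations scale well, because each link carries the same small amount of data per step however many agents there are. Their weakness is that every agent shows its state to its neighbors and relies on what they report.

Several remedies are known. The initial states of an averaging iteration can be masked by noise that sums to zero \cite{mo,gupta}. Public-key encryption can be used if computational assumptions are acceptable \cite{ruan,dufoulon}. Neighborhood sums can be protected if correlated keys are supplied in advance \cite{regular}.

Zhang, Ohlson Timoudas and Dahleh \cite{source} proposed to run the consensus iteration on Shamir shares \cite{shamir}. A key is first distributed across the network, and each link then carries one share per step. Their aim is to hide every state at every time from a prescribed number of colluding neighbors, and they name formation control and distributed optimization as further targets. Their method relies on linearity, and their analysis does not treat coalitions that combine observations from different steps or deviate from the algorithm. This leaves a general question. \emph{Can a network protect its local computations against colluding agents at a cost per link that does not grow with the network?}

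The obstacle is that the agents who hold the shares of a state must talk to each other through untrusted relays. For a single message the problem is solved: against $t$ Byzantine relays, $2t+1$ disjoint paths are necessary and sufficient \cite{dolev,ddwy}. That solution does not scale. In a wheel with $t=1$, one of the three paths between rim agents at distance two must go all the way round the rim. If all agents send such messages, the rim links carry $\Omega(N)$ symbols per step.

The closest earlier results avoid this loss in other settings. Parter and Yogev \cite{py} protect distributed algorithms against a \emph{single passive} node, with a round overhead proportional to the diameter up to degree and logarithmic factors. They leave stronger guarantees on highly connected graphs for future work. The compilers of \cite{hpy,fp} protect against corrupted \emph{links}. Those of \cite{fp} for Byzantine links need an edge connectivity of order $t\log N$, or else have an overhead $D^{\Theta(t)}$ in diameter $D$. Shah, Rashmi and Ramchandran \cite{srr} spread Shamir shares at linear total cost when the agents can be ordered so that each is adjacent to the dealer or to $t+1$ earlier agents. For other networks they give heuristics. Related key distribution problems with corrupted nodes are treated in the directed network-coding model in \cite{le,sl1,sl2}, and the throughput of Byzantine broadcast from one source is studied in \cite{lv}.

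In this work, we answer the question for synchronous networks of known topology and a fixed coalition of at most $t$ agents. Suppose that the network is $(2t+1)$-connected.
\begin{itemize}
\item Any traffic whose routes visit each agent at most $L$ times per step can be secured against a Byzantine coalition with $O(t^4L)$ symbols per link and step (Theorem~\ref{thm:main}). Thus the connectivity that is needed for one message already gives a constant cost for all of them.
\item If $N\ge3t+1$, any local dynamics can be run so that the coalition learns only its own outputs and controls only its own inputs. The cost per link and step is linear in the size of the local circuits and polynomial in the maximum degree (Theorem~\ref{thm:dyn}).
\item Against a passive coalition, Shamir shares can be spread with $O(t^4)$ symbols per link and secret. On some $2t$-connected networks, every protocol with a fixed schedule needs $\Omega(N/t^3)$ (Theorem~\ref{thm:shamir}).
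\end{itemize}
The upper bounds are amortized over long runs, and a symbol has $\Omega(\log N)$ bits. Against Byzantine coalitions there is a small error probability. We bound communication and not delay, so the results are not directly comparable with the round bounds of \cite{py,hpy,fp}.

As in \cite{fp}, messages are encrypted with pads of limited independence, all derived from one short seed. In \cite{fp} the seed is given to every node, which is impossible when nodes are corrupted. Our main step gives each agent its own pads while no $t$ agents learn anything else about the seed. We split the agents into $O(t^2)$ classes and a remainder, so that the propagation rule of \cite{srr} can start from the classes. Each class is then reached secretly by combining a graph reduction \cite{ho,cs}, a hypergraph orientation \cite{fkk} and secure network coding \cite{cy}. Deviations are handled with batch verification \cite{bgr} and player elimination \cite{hmp}.

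Throughout the paper, $[n]=\{1,\dots,n\}$, and $\F$ is a finite field with $q$ elements, which are called \emph{symbols}. We fix an integer $t\ge1$ and write $k=2t+1$ and $p=t+1$. All constants hidden in $O(\cdot)$ are absolute.

\section{Preliminaries}

This section fixes terminology and states the known results that will be used.

\subsection{Network graph and communication}

The network is a simple undirected graph $\G=(\V,\mathcal E)$ with $\V=[N]$, and $\Nb_i$ is the set of neighbors of $i$. It is \emph{$k$-connected} if $N>k$ and it stays connected after the removal of fewer than $k$ agents. Any two agents are then joined by $k$ internally disjoint paths, and we fix such paths for every pair.

\begin{lemma}[\cite{ho}, see also \cite{cs,ck}]\label{lem:ho}
Let some vertices of a graph be called terminals. Suppose that every two terminals are joined by $k$ paths that share no edge and no non-terminal vertex. Then, for any edge between two non-terminals, either deleting it or contracting it preserves this property.
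\end{lemma}

\begin{lemma}[\cite{jaggi}]\label{lem:nc}
Consider an acyclic network whose arcs carry one symbol each, with one source and at most $q$ sinks. If the maximum flow to each sink is at least $D$, then some linear network code over $\F$ delivers a vector in $\F^D$ from the source to every sink.
\end{lemma}

The \emph{load} of a protocol is the largest total number of symbols that honest agents send over one link.

\begin{lemma}[\cite{dolev,bgp}]\label{lem:bc}
Let $\G$ be $k$-connected and $N\ge3t+1$. Any agent can broadcast a symbol by a deterministic protocol of load $N^{O(1)}$. Despite $t$ Byzantine agents, all honest agents obtain the same symbol, and it is the sender's symbol if the sender is honest.
\end{lemma}

\subsection{Secret sharing schemes}

In Shamir's scheme, the secret is the constant term of an otherwise uniform polynomial of degree at most $t$. The shares are its values at distinct nonzero points. Any $t$ shares are uniform and independent of the secret, and any $p$ shares determine it.

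We also use symmetric polynomials $F(x,y)=F(y,x)$ of degree at most $t$ in each variable. We call $F(\theta,\cdot)$ the \emph{row} at $\theta$. By symmetry, this row is determined by the values $F(\theta',\theta)$ at any $p$ distinct points $\theta'$. The values on the pairs from a set of $p$ points form a symmetric matrix, and every symmetric matrix arises from exactly one $F$.

\begin{lemma}[\cite{rb}, see Appendix A]\label{lem:rb}
Let $\G$ be $k$-connected and $q>N$. An honest agent can send a symbol to another honest agent by sending $3k+1$ symbols one way along each of their $k$ paths. What $t$ Byzantine agents see is independent of the symbol, and the receiver errs with probability at most $k^2/q$. It never errs if nothing is altered.
\end{lemma}

\begin{lemma}[\cite{bgw,cdn}]\label{lem:bgw}
Let $n\ge3t+1$ parties have pairwise secure channels, and let $q>n$. They can emulate a trusted calculator with perfect, concurrently composable security against $t$ Byzantine parties. The calculator stores symbols, takes inputs, draws random symbols, adds and multiplies stored symbols and public constants, and opens stored symbols to chosen parties. Each operation costs $n^{O(1)}$ symbols and rounds.
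\end{lemma}

\section{Problem formulation}

The agents know $\G$ and communicate in synchronous rounds. The data on a link are seen only by its two ends. A link may be idle in a round, and an expected symbol that is missing is read as $0$. The agents have independent private randomness and no initial keys. The \emph{view} of an agent consists of its inputs, its random symbols and the symbols it receives.

A \emph{coalition} is a set $C$ of at most $t$ agents, fixed before the run and unknown to the others. Its members are \emph{corrupt}. They pool their views and have unlimited computing power. The coalition is \emph{passive} if it follows the protocol. A \emph{Byzantine} coalition may act arbitrarily, and may read what is sent to it in a round before acting in that round.

A task is described by a trusted party which, in each of $T$ steps, takes inputs from the agents and returns outputs. We use the usual simulation-based notion of security \cite{cdn}.

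\begin{definition}\label{def:sec}
An \emph{environment} directs the coalition, sees its view and all past outputs, and chooses the inputs of the honest agents step by step. A protocol solves a task \emph{with error $\varepsilon$} if for every coalition there is a simulator, acting for that coalition at the trusted party, such that no environment distinguishes the real run from the simulated one with advantage more than $\varepsilon$.
\end{definition}

A \emph{route} is a path in $\G$ from a sender to a different receiver. A list of routes has \emph{congestion} $L\ge1$ if each agent lies on at most $L$ of them, ends included. There are then at most $NL/2$ routes.

\begin{problem}[Secure transmission]\label{prob:1}
A list of routes is given. In each step, the sender of each route hands in a symbol, and the receiver obtains it. The coalition sees only the symbols addressed to its members, after which it chooses the symbols they send.
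\end{problem}

\begin{problem}[Hidden dynamics]\label{prob:2}
The trusted party keeps states $x_i(\tau)$, with $x_i(0)=0$. In step $\tau$ it takes an input $u_i(\tau)$ from each agent $i$, computes
\[
\big(x_i(\tau+1),\,y_i(\tau)\big)=f_{i,\tau}\big(u_i(\tau),\,(x_j(\tau))_{j\in\Nb_i\cup\{i\}}\big),
\]
and returns $y_i(\tau)$ to agent $i$. Each $f_{i,\tau}$ is a public arithmetic circuit over $\F$ with at most $g$ gates, inputs and outputs included.
\end{problem}

\begin{remark}
For consensus, $f_{i,\tau}$ is a fixed-point version of the update $x_i+h\sum_{j\in\Nb_i}(x_j-x_i)$, where $h$ is the step size. The initial values enter as the first inputs, and an output may be released only at the last step. The coalition then learns nothing about the states beyond what its own inputs and final outputs imply. This is a form of the security degree $p_i=t+1$ of \cite{source} that covers the whole history and arbitrary deviations.
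\end{remark}

\begin{remark}
Connectivity $2t+1$ is necessary for Problem~\ref{prob:1} unless $\G$ is complete \cite{dolev,ddwy}. Suppose that the disjoint sets $S_0$ and $S_1$, of size at most $t$ each, together separate a sender from a receiver. Run two copies of the sender's side, where copy $b$ holds the message $b$ and is connected only to $S_b$. For the receiver, this is a run with message $0$ and $S_1$ corrupt, and also a run with message $1$ and $S_0$ corrupt. In one of the two it errs with probability at least $1/2$.
\end{remark}

\section{Secure consensus based on secret sharing}

We first solve Problem~\ref{prob:1} from suitably distributed keys. We then show how to distribute the keys, and finally solve Problem~\ref{prob:2}.

\subsection{Secure transmission algorithm}

Call a route \emph{exposed} if its ends are honest but it contains a corrupt agent. A coalition meets at most $tL$ routes, so the keys of different routes need only limited independence. The following proposition, proved in Section~\ref{sec:key}, supplies such keys.

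\begin{proposition}\label{prop:keys}
Let $\G$ be $k$-connected, $N\ge3t+1$ and $q>NL$. There is a protocol without inputs, of load $O(t^4LT)+LN^{O(1)}$, after which the honest agents agree on a set $X$ of at most $2t$ agents, and each end of each route avoiding $X$ holds $T$ keys in $\F^3$. For every Byzantine coalition there is a random variable $\Omega$ with the following properties, in which only routes avoiding $X$ are considered.
\begin{enumerate}
\item[(a)] $\Omega$ determines the coalition's view, the set $X$, and the keys held by the honest end of any route whose other end is corrupt.
\item[(b)] Call the outcome \emph{sound} if on every route with two honest ends, both ends hold the same keys. Soundness is determined by $\Omega$. It fails with probability at most $2tT/q$, and never if the coalition is passive.
\item[(c)] Given $\Omega$, the senders' keys on the exposed routes are independent and uniform.
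\end{enumerate}
\end{proposition}

Algorithm~\ref{alg:main} sends each message along its own route, with a one-time pad and a one-time authentication tag \cite{wc}. A route on which tampering is detected is moved permanently to the disjoint paths of Lemma~\ref{lem:rb}. Only $O(tL)$ routes can ever be moved.

\begin{algorithm}[ht]
\caption{Secure transmission.}\label{alg:main}
\textbf{Initialization.} If $N\le3t$, mark all routes. Otherwise, run the protocol of Proposition~\ref{prop:keys} and mark the routes that meet $X$. Each agent keeps its own marks, and never marks more than $3tL$ routes.

\smallskip
\textbf{In each step}, for each route, with message $\mu$:
\begin{enumerate}
\item \emph{Direct transmission.} If the route is unmarked, the sender takes the next key $(\alpha,\beta,\gamma)$ and sends $c=\mu+\alpha$ and $z=\beta c+\gamma$ along it. The receiver obtains $(c',z')$ and tests whether $z'=\beta c'+\gamma$.
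\item \emph{Alarm.} If the test fails, the receiver marks the route and sends its name to every other agent along their $k$ paths. No agent sends the same name on the same path twice. An agent marks the route once the name has arrived on $t+1$ of the paths from the receiver.
\item \emph{Detour.} If the route is marked, $\mu$ is sent by Lemma~\ref{lem:rb}. An agent takes part only if it has marked the route.
\item \emph{Output.} The receiver outputs the result of the detour if it has marked the route, and $c'-\alpha$ otherwise.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\G$ be $(2t+1)$-connected, let the routes have congestion $L$, and let $q>NL$. For every $T$, Algorithm~\ref{alg:main} solves Problem~\ref{prob:1} against Byzantine coalitions with error at most $30t^3LT/q$ and load
\[
O(t^4LT)+LN^{O(1)}.
\]
Against passive coalitions the error is zero.
\end{theorem}

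\begin{proof}
We first bound the load. Direct transmissions put at most $2L$ symbols on a link per step. Detours put $O(t^2L)$, because of the limit on marks. An alarm is described by two symbols, naming the route and the destination, so alarms contribute $O(N^2L)$ over the whole run. Proposition~\ref{prop:keys} accounts for the rest.

The simulator runs the honest agents itself. On a route with two honest ends it uses the message $0$. On a route with an honest sender and a corrupt receiver it uses the true message, which it is shown. On a route with a corrupt sender and an honest receiver it hands in the output of the simulated receiver.

The initialization has the same law in the real and simulated runs. Couple them to have the same $\Omega$, and suppose that the outcome is sound. If $N\le3t$, there are at most $3tL$ routes, all are marked, and only the argument for detours below is needed.

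Between two honest agents, at least $t+1$ of the $k$ paths are free of corrupt agents, and at most $t$ are not. So a name is never accepted falsely from an honest receiver. On a route that avoids $C$, the test always passes. Hence honest agents mark only routes that meet $C\cup X$. There are at most $3tL$ of these, so the limit on marks never blocks a mark. In particular, an alarm from an honest receiver makes every honest agent mark the route in the same step.

Now consider a step, and a route with two honest ends. If it is unmarked and not exposed, the coalition sees nothing and the output is correct. If it is unmarked and exposed, then by (c) the triple $(c,z,\beta)$ is uniform on $\F^3$, whatever $\mu$ is. The triples of different routes and steps are independent. The test passes exactly when
\[
z'-z=\beta(c'-c).
\]
Thus neither the symbols seen by the coalition nor the alarm depend on $\mu$. Since $\beta$ is independent of what the coalition has seen, a pair with $c'\ne c$ passes with probability $1/q$. In a detour, the coalition's view is independent of $\mu$ by Lemma~\ref{lem:rb}, and the receiver sends nothing back.

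On routes with a corrupt end, (a) shows that the honest agents act in the same way in both runs. We can therefore couple the runs so that the environment sees the same thing until a route with two honest ends first gives a wrong output. The error is at most
\[
\frac{2tT}{q}+\frac{tLT}{q}+\frac{3tLTk^2}{q}\le\frac{30t^3LT}{q}.
\]
None of the three failures can occur if the coalition is passive.
\end{proof}

\subsection{Key distribution}\label{sec:key}

Call a protocol \emph{linear} if its schedule is fixed, its random symbols are uniform, and every symbol that an agent sends or outputs is a fixed linear function of its current view. We first distribute keys against passive coalitions by a linear protocol, and then add a check.

The first lemma delivers one vector to an arbitrary set of agents, past all the others. This is where the connectivity $2t+1$ determines the rate.

\begin{lemma}\label{lem:cast}
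Let $\G$ be $k$-connected, $q>N$ and $r\in R\subseteq\V$. There is a linear protocol of load at most $2n+2k(N+1)$ that delivers a vector $M\in\F^n$ from $r$ to every member of $R$. The view of any passive coalition disjoint from $R$ has a law that does not depend on $M$.
\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

We can afford only a bounded number of uses of Lemma~\ref{lem:cast}, while each agent needs keys of its own. It would be enough to split $\V$ into a bounded number of classes so that every agent has neighbors in $p$ different classes. With unbounded degrees this can be impossible, but the following weaker structure always exists.

\begin{lemma}\label{lem:labels}
Suppose that every agent has at least $p$ neighbors. Then $\V$ can be split into $m$ nonempty \emph{classes}, with $p\le m\le3p^2$, and an ordered list of \emph{popular} agents, and every agent can be given $p$ neighbors as \emph{helpers}, so that
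\begin{enumerate}
\item[(a)] no two helpers of an agent lie in the same class, and
\item[(b)] each helper of a popular agent lies in a class or comes earlier in the list.
\end{enumerate}
\end{lemma}

\begin{proof}
Let each agent pick $p$ neighbors, and call an agent popular if it is picked at least $2p$ times. The helpers of an unpopular agent are its own picks.

Let $Z\neq\emptyset$ be the set of popular agents not yet listed. Its members make $p|Z|$ picks in all, so some $v\in Z$ is picked by at most $p$ members of $Z$. Then $v$ is picked by at least $p$ agents outside $Z$. List $v$ next, and take $p$ of these as its helpers. This gives (b).

An unpopular agent helps at most $p$ popular agents and fewer than $2p$ unpopular ones. It therefore shares a helper set with fewer than $3p^2$ agents. Greedy coloring splits the unpopular agents into at most $3p^2$ classes satisfying (a). Finally, the first popular agent, or any agent if none is popular, has $p$ helpers in different classes. Hence $m\ge p$.
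\end{proof}

Since $q>N$, we can give distinct nonzero \emph{labels} in $\F$ to the classes and the popular agents. Write $\eta_a$ for the label of class $a$, and $\theta_v$ for the label of agent $v$ or of its class. The helpers of any agent have distinct labels. Choose a \emph{leader} in each class.

\begin{algorithm}[ht]
\caption{Delivery of linear forms of a hidden vector $s\in\F^d$.}\label{alg:forms}
Steps 1--4 are run together for $d$ independent symmetric polynomials $F=F_1,\dots,F_d$, and $s_e=F_e(0,0)$. Each transmission in Steps 1--3 uses Lemma~\ref{lem:cast}, with $R$ consisting of its sender and recipients.
\begin{enumerate}
\item For $a\le b\le p$, leader $a$ draws $F(\eta_a,\eta_b)$ uniformly and sends it to leader $b$. This defines $F$, and leaders $1,\dots,p$ know their rows.
\item For $a\le p<b\le m$, leader $a$ sends $F(\eta_a,\eta_b)$ to leader $b$, who interpolates its row.
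\item Each leader sends its row to its class.
\item Each popular agent $v$ in turn receives $F(\theta_u,\theta_v)$ from each helper $u$, and interpolates its row.
\item For each of its forms $\ell$, each agent $v$ receives $\sum_e \ell_eF_e(\theta_u,0)$ from each helper $u$, and interpolates at $0$ to obtain $\sum_e\ell_es_e$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:forms}
Let $\G$ be $k$-connected and $q>N$, and let each agent be assigned at most $\lambda$ public linear forms on $\F^d$. Algorithm~\ref{alg:forms} is a linear protocol of load $O(t^3d+t^4N+\lambda)$. It defines a uniform vector $s\in\F^d$, and each agent obtains the values of its forms at $s$. Given the view of a passive coalition, $s$ is uniform among the vectors consistent with the values that the coalition obtains.
\end{proposition}

\begin{proof}
Correctness follows from Lemma~\ref{lem:labels} and interpolation. The polynomials $F_e$ are independent and uniform, and so is $s$. Steps 1 and 2 use Lemma~\ref{lem:cast} $O(t^3)$ times with $n=d$, and Step 3 uses it $O(t^2)$ times with $n=pd$. Steps 4 and 5 add at most $2d+2\lambda$ symbols to a link. This gives the load.

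Fix a passive coalition $C$. Let $K$ consist of the rows $F_e(\theta_c,\cdot)$ for $c\in C$ and $e\in[d]$, and of the polynomials $\sum_e\ell_eF_e(\cdot,0)$ for the forms $\ell$ of members of $C$. We claim that the law of the coalition's view, given $F_1,\dots,F_d$, depends only on $K$.

Indeed, $K$ determines what the coalition draws in Step 1 and receives in Steps 4 and 5. The uses of Lemma~\ref{lem:cast} have independent randomness. If $C$ meets the set $R$ of such a use, the vector sent is determined by the rows of a member of $C$, and hence by $K$. Otherwise, the coalition's view of that use does not depend on the vector. This proves the claim.

Let $\delta\in\F^d$ be annihilated by all forms of the coalition, and put $\pi(x)=\prod_{c\in C}(1-x/\theta_c)$. The substitution
\[
F_e(x,y)\ \mapsto\ F_e(x,y)+\delta_e\,\pi(x)\pi(y),\qquad e\in[d],
\]
preserves the uniform law, fixes $K$, and replaces $s$ by $s+\delta$. So the law of $s$ given the view is invariant under all such shifts.
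\end{proof}

We apply this with $d=3tLN$. Read $s$ as the coefficients of $3N$ polynomials of degree less than $tL$, and give each route its own point of $\F$. Both ends of a route obtain the values of the $3N$ polynomials at that point, which make $N$ keys. The keys of any $tL$ routes are independent and uniform. We call one such run a \emph{batch}. Since $\lambda\le3NL$, its load is $O(t^4LN)$.

Algorithm~\ref{alg:key} runs many batches and checks a few random combinations of them in public. Let $n=\lceil T/(tN)\rceil$.

\begin{algorithm}[ht]
\caption{Key distribution against a Byzantine coalition.}\label{alg:key}
Start with $X=\emptyset$. Repeat the following attempt until $t$ attempts have been accepted or $|X|=2t$. All broadcasts use Lemma~\ref{lem:bc} in the whole graph $\G$.
\begin{enumerate}
\item In $\G-X$, run $n$ \emph{working} batches and $t+1$ \emph{masking} batches for the routes avoiding $X$. Algorithm~\ref{alg:forms} is run with $t-|X|/2$ in place of $t$, and with $d$ and the forms unchanged.
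\item Each agent $a\in[t+1]$ draws and broadcasts a uniform symbol $\rho_a$.
\item Each agent outside $X$ broadcasts, for each $a\in[t+1]$, the vector
\[
(\text{its view in masking batch }a)+\sum_{i=1}^n\rho_a^{\,i}\,(\text{its view in working batch }i).
\]
\item From each announced view, everyone computes the symbols that an agent with this view would send. If on some link these differ from the symbols announced as received, add both ends of the first such link to $X$ and discard the attempt. Otherwise, accept the keys of the working batches.
\end{enumerate}
If the loop ends with $|X|=2t$, set all keys to zero.
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:keys}]
\emph{Termination and load.} By linearity, two honest agents never disagree in Step 4. So each pair added to $X$ contains a corrupt agent. With $t'=t-|X|/2$, the graph $\G-X$ is $(2t'+1)$-connected and contains at most $t'$ corrupt agents. Proposition~\ref{prop:forms} therefore applies in every attempt.

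There are at most $2t$ attempts, and $t$ accepted attempts give $tnN\ge T$ keys per route. The batches have total load
\[
O\big(t(n+t+1)\,t^4LN\big)=O(t^4LT+t^6LN).
\]
A view in one batch has $LN^{O(1)}$ symbols, so the broadcasts add $LN^{O(1)}$. If the loop ends with $|X|=2t$, then no route avoiding $X$ contains a corrupt agent, and the zero keys have all the required properties.

\emph{Property (a).} Consider one attempt. For each batch let $\omega$ be the vector of all random symbols, where corrupt agents are assigned uniform symbols whether or not they use them. Call the run in which everyone follows the protocol with $\omega$ the \emph{faithful} run. The coalition's view in it is $A\omega$, where the linear map $A$ is the same for all batches of the attempt.

Define the \emph{error} in a symbol sent by a corrupt agent as its actual value minus its faithful value. By induction on the rounds, the view of an honest agent is its faithful view plus a fixed linear function of the earlier errors. The same holds for what it sends and outputs. The faithful values of all symbols that corrupt agents send or receive are determined by $A\omega$. By a second induction, the actual view of the coalition and all errors are determined by the vectors $A\omega$ of the batches, the earlier history, and the coins of the coalition and environment.

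Let $\Omega$ consist of these coins and, for each attempt, the vectors $A\omega$, the symbols $\rho_a$, and the vectors
\[
\hat\omega_a=\omega^{\rm mask}_a+\sum_{i=1}^n\rho_a^{\,i}\,\omega^{\rm work}_i .
\]
The honest announcements in Step 3 are determined by the $\hat\omega_a$, the $\rho_a$ and the errors. So $\Omega$ determines the coalition's whole view, and $X$. It also determines the difference between each honest agent's keys and the faithful keys. The faithful keys of a route with a corrupt end are a function of $A\omega$. This proves (a), and shows that $\Omega$ determines soundness.

\emph{Property (b).} If Step 4 finds no disagreement, the announced views for each $a$ form a faithful run. In a faithful run the two ends of every route obtain equal keys. For each batch, let $\delta$ be the vector of differences between the keys at the two ends of the routes with honest ends. Acceptance implies
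\[
\delta^{\rm mask}_a+\sum_{i=1}^n\rho_a^{\,i}\,\delta^{\rm work}_i=0\qquad\text{for all }a\in[t+1].
\]
Some agent $a\in[t+1]$ is honest, and it draws $\rho_a$ after the $\delta$'s are fixed. If some $\delta_i^{\rm work}\ne0$, its equation holds with probability at most $n/q\le T/q$. Summing over at most $2t$ attempts gives (b). A passive coalition makes no errors.

\emph{Property (c).} Given the vectors $A\omega$, the vectors $\omega$ of the batches in an attempt are independent and uniform on cosets of $\ker A$. Conditioning on the $\rho_a$ does not change this. Each $\hat\omega_a$ contains its own masking vector. Hence, whatever the working vectors are, the $\hat\omega_a$ are independent and uniform on cosets that are already known. Conditioning on them does not change the law of the working vectors either, and later attempts use fresh randomness.

By Proposition~\ref{prop:forms}, given $\Omega$, the vectors $s$ of the working batches are therefore independent, and each is uniform subject to the faithful keys of the routes with a corrupt end. These routes and the exposed routes number at most $tL$ together. So the faithful keys of the exposed routes are independent and uniform. The actual keys differ from them by amounts determined by $\Omega$, which proves (c).
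\end{proof}

\subsection{Consensus and other local dynamics}

With Theorem~\ref{thm:main}, each state can be kept in shared form by a small committee of its own.

\begin{theorem}\label{thm:dyn}
There is an absolute constant $c$ such that the following holds. Let $\G$ be $(2t+1)$-connected, with maximum degree $\Delta$ and $N\ge3t+1$, and let $q>N\Delta^c$. Then Problem~\ref{prob:2} can be solved against Byzantine coalitions with load at most $g\Delta^cT+N^c$ and error at most $g\Delta^cT/q$.
\end{theorem}

\begin{proof}
Note that $\Delta\ge2t+1\ge3$. Take the closed depth-first tour of a spanning tree, and order the agents cyclically by their first visits. Let $Q_i$ consist of $i$ and the next $3t$ agents. Let the \emph{stretch} of $i$ be the part of the tour from the first visit of $i$ to the first visit of the last member of $Q_i$.

Put $P_i=\bigcup_{j\in\Nb_i\cup\{i\}}Q_j$, so that $3t+1\le|P_i|=O(\Delta^2)$. The stretches of $i$ and its neighbors together span a connected subgraph containing $P_i$. In it, choose a route for each ordered pair of distinct members of $P_i$. The tour visits an agent at most $\Delta$ times, each visit lies in at most $3t+1$ stretches, and each stretch is used for at most $\Delta+1$ values of $i$. Hence all these routes have congestion $L=\Delta^{O(1)}$.

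Assume first that the routes are ideal secure channels. The state $x_j(\tau)$ is Shamir-shared among $Q_j$, coordinate by coordinate, starting with zero shares. In step $\tau$, each group $P_i$ uses the calculator of Lemma~\ref{lem:bgw} as follows.

For $j\in\Nb_i\cup\{i\}$, the members of $Q_j$ enter their shares. The true shares form a word of a Reed--Solomon code of length $3t+1$ and distance $2t+1$. The calculator opens the syndrome of the entered word. This syndrome depends only on the changes made by the at most $t$ corrupt members, and it determines those changes. The calculator subtracts them and interpolates $x_j(\tau)$. It then takes $u_i(\tau)$ from agent $i$, evaluates $f_{i,\tau}$, and opens $y_i(\tau)$ to agent $i$. Finally, it opens a fresh share of $x_i(\tau+1)$ to each member of $Q_i$.

All states are computed correctly from the entered inputs. Besides its outputs, the coalition sees the syndromes of its own changes and at most $t$ shares of each fresh sharing. A simulator can compute the former and draw the latter uniformly. So this protocol solves Problem~\ref{prob:2} with error zero.

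One step of the dynamics takes $g\Delta^{O(1)}$ steps of Problem~\ref{prob:1}. Definition~\ref{def:sec} allows the messages to be chosen adaptively, so we may replace the ideal channels by Algorithm~\ref{alg:main}. Theorem~\ref{thm:main} gives the stated load and error.
\end{proof}

\section{Example: share dissemination and cyclic graphs}

We illustrate the role of the connectivity with the problem of \cite{srr}, in which coalitions are passive. A dealer $r\in\V$ holds $n$ secrets in $\F$. A protocol \emph{disseminates} them if every agent obtains a Shamir share of each secret, and the view of any passive coalition not containing $r$ is independent of the secrets. Connectivity $t+1$ makes this feasible, since each share can be split over $t+1$ disjoint paths.

For $\ell\ge1$, let $\G_{t,\ell}$ consist of groups $B_1,\dots,B_{3\ell+3}$ of $t$ agents each, arranged in a cycle, with all links between consecutive groups. This graph is $2t$-connected, since removing fewer than $2t$ agents empties at most one group. For $t=1$ it is a cycle, the topology used as the example in \cite{source}.

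\begin{theorem}\label{thm:shamir}
Let $q>N$.
\begin{enumerate}
\item[(a)] On every $(2t+1)$-connected graph, $n\ge N$ secrets can be disseminated with load $O(t^4n)$, and with $O(t^5Nn)$ symbols in total.
\item[(b)] On $\G_{t,\ell}$, every dissemination protocol, linear or not, in which the number of symbols on each link in each round is fixed in advance has load at least $\ell n/t^2=(N-3t)n/(3t^3)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Pass to a $k$-connected spanning subgraph with at most $kN$ links, which exists by \cite{ni}. Apply Proposition~\ref{prop:forms} with $d=pn$, reading $s$ as $n$ polynomials of degree at most $t$. Each agent obtains their values at a nonzero point of its own, and the dealer also obtains their values at $0$. The dealer sends the differences between the secrets and these constant terms along a spanning tree, and each agent adds them to its values. Given the earlier view of a coalition without the dealer, the constant terms are uniform. So the differences reveal nothing.

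(b) By symmetry let $r\in B_1$, and let the vector $S$ of secrets be uniform. Let $b$ be the total number of symbols on the $t^2$ links between $B_{3\ell+3}$ and $B_1$. We use the standard device of guessing a transcript. Let $P$ be the joint law of all views. Let $Q$ be their law when each of these $b$ symbols is replaced on arrival by an independent uniform symbol. For any secrets and private randomness, no symbol is changed with probability $q^{-b}$. Hence $P\le q^bQ$, and the relative entropy in base $q$ satisfies $D(P\|Q)\le b$.

For $0\le j\le\ell$, let $U_j$ be the joint view of $B_{3j+1}\cup B_{3j+2}\cup B_{3j+3}$. For $j\ge1$, let $Y_j$ be the view of $B_{3j}$, which is part of $U_{j-1}$. Under $Q$, the agents in effect run a protocol on a path of groups, with independent inputs and randomness. The event that $Y_j$ takes a given value is a product event in the data to the left of $B_{3j}$, in $B_{3j}$, and to its right. So the two sides are independent given $Y_j$, and $Q(U_j\mid U_{<j})=Q(U_j\mid Y_j)$. The chain rule gives
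\[
b\ \ge\ \sum_{j=1}^{\ell}\mathbb E_P\,D\big(P(U_j\mid U_{<j})\,\big\|\,Q(U_j\mid Y_j)\big)\ \ge\ \sum_{j=1}^{\ell}I_P(U_j;U_{<j}\mid Y_j).
\]
Under $P$, both $U_j$ and $U_{<j}$ determine $S$, while $Y_j$ is independent of $S$. Each term is therefore at least $H(S\mid Y_j)=n$, and $b\ge\ell n$.
\end{proof}

\section{Conclusion}

In a synchronous network of known topology, the connectivity $2t+1$ that is needed to send one message past $t$ Byzantine agents also suffices to secure long streams of traffic at $O(t^4)$ times their congestion per link. This allows local dynamics to run on hidden states at an amortized number of symbols per link that is independent of the network size. The construction has a start-up cost polynomial in $N$, and a step of Algorithm~\ref{alg:main} may take order $N$ rounds. We have not determined whether the start-up cost and the error probability can be removed, or what the best dependence on $t$ is. Unknown topologies and coalitions that change over time also remain open.

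\section*{Appendix A: Authenticated Shamir shares}

We recall the scheme of \cite{rb} that gives Lemma~\ref{lem:rb}. The sender forms Shamir shares $\sigma_1,\dots,\sigma_k$ of its symbol, and draws uniform $\alpha_{ab},\beta_{ab}$ for $a,b\in[k]$. Along path $a$ it sends $\sigma_a$ and, for all $b$, the tag $\alpha_{ab}\sigma_a+\beta_{ab}$ and the pair $(\alpha_{ba},\beta_{ba})$. The receiver keeps a share if at least $t+1$ of its tags agree with the received pairs. It interpolates from $t+1$ kept shares, and outputs $0$ if there are fewer.

The coalition meets at most $t$ paths. What it sees is a function of at most $t$ shares and independent randomness, so it is independent of the symbol. The shares on the other paths, of which there are at least $t+1$, are kept. An altered share $a$ is kept only if it passes a test with a pair $(\alpha_{ab},\beta_{ab})$ sent on a path $b$ that avoids the coalition. Then $\alpha_{ab}$ is independent of the coalition's view, so this has probability $1/q$ for each $(a,b)$. \qed

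\section*{Appendix B: Proof of Lemma~\ref{lem:cast}}

We may assume that $|R|\ge2$. The plan is to multicast at rate $2t+1$ while each relay sees only two symbols per time slot.

\emph{Clusters.} Take $R$ as the set of terminals, and subdivide each link between two terminals by a fictitious relay. Apply Lemma~\ref{lem:ho} until no two non-terminals are adjacent. Each remaining non-terminal represents a connected set of relays, which we call a \emph{cluster}, and the clusters are disjoint. Its adjacent terminals in the reduced graph are the \emph{members} of the cluster. Discard clusters without members.

Paths in the reduced graph alternate between terminals and clusters. Hence
\begin{equation}\label{eq:cross}
\text{for } \emptyset\ne Y\subsetneq R,\ \text{at least $k$ clusters have members in both $Y$ and $R\setminus Y$.}
\end{equation}
A member can send a symbol to all other members along a spanning tree of the cluster. This uses each link at most once, and different clusters use different links.

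\emph{Orientation.} Make two copies of each cluster, called \emph{transmitters}. We claim that each transmitter can be given one of its members as \emph{tail} so that, for every nonempty $Y\subseteq R\setminus\{r\}$, at least $k$ transmitters have a member in $Y$ and their tail outside $Y$. This follows from the orientation theory of \cite{fkk}. We include a direct proof.

Let $\nu(Y)$ be the number of transmitters with a member in $Y$. The function $\nu$ is submodular, and $\nu(Y)\ge2k$ for nonempty $Y$ by \eqref{eq:cross}. Choose a coordinatewise maximal vector $y$ of nonnegative integers such that
\[
y(Y):=\sum_{u\in Y}y_u\le\nu(Y)-k\qquad\text{for all nonempty }Y\subseteq R.
\]
Call $Y$ tight if equality holds. By maximality every terminal lies in a tight set. By submodularity the union of two intersecting tight sets is tight. So the maximal tight sets $Y_1,\dots,Y_h$ partition $R$.

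Suppose that $h\ge2$, and let $h_e$ be the number of parts in which cluster $e$ has members. By \eqref{eq:cross},
\[
\sum_{i=1}^h\nu(Y_i)-\nu(R)=\sum_e2(h_e-1)\ \ge\sum_{e:\,h_e\ge2}h_e\ \ge\ kh .
\]
This gives $y(R)\ge\nu(R)$, a contradiction. Hence $R$ is tight.

Now increase $y_r$ by $k$. Then $y(Y)\le\nu(Y)$ for all $Y$, with equality for $Y=R$. By Hall's theorem, all transmitters can be assigned tails so that each $u$ is the tail of exactly $y_u$ of them. For nonempty $Y$ not containing $r$, the number with a member in $Y$ and tail outside $Y$ is $\nu(Y)-y(Y)\ge k$. This proves the claim.

\emph{Multicast.} By Menger's theorem, each terminal $u\ne r$ is reached from $r$ by $k$ directed paths that share no transmitter, where a path moves from the tail of a transmitter to one of its members. Each path can be taken to have fewer than $N$ moves.

Run $\sigma=n+k(N+1)$ time slots. In each slot, every transmitter carries one symbol from its tail to its members, so the load is at most $2\sigma$. Unrolling time gives an acyclic network, in which terminals have unlimited memory and each transmitter has one unit-capacity input arc per slot. Start each of the $k$ paths in each of the slots $1,\dots,\sigma-N$. This gives a flow from $r$ to $u$ of value
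\[
D=k(\sigma-N)=2t\sigma+n+k .
\]
By Lemma~\ref{lem:nc}, a linear code delivers a vector $w\in\F^D$ from $r$ to all terminals.

\emph{Secrecy.} We finish with the coset coding of \cite{cy}. A coalition $C$ disjoint from $R$ meets at most $t$ clusters. The linear forms of $w$ that it sees therefore span a space $O_C$ of dimension at most $2t\sigma$.

Choose linear forms $H_1,\dots,H_n$ on $\F^D$ one at a time, with $H_i$ outside $O_C+\operatorname{span}(H_1,\dots,H_{i-1})$ for every such $C$. It is enough to avoid at most $N^t$ subspaces, each of dimension less than $D-k$. This is possible because $N^t<q^k$.

The sender draws $w$ uniformly subject to $H_i(w)=M_i$ for $i\in[n]$, which is a linear function of $M$ and fresh uniform symbols. Every terminal decodes $w$ and hence $M$. For each $C$, the forms $H_i$ are linearly independent modulo $O_C$. So the values seen by $C$ have the same law for every $M$. \qed

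\end{document}
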